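# Polynomial-Time Schrödinger Bridges Between High-Dimensional Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropic optimal transport, or the Schrödinger bridge problem, between graphical models on $\{\pm1\}^n$. Existing guarantees are exponential in $n$ unless the regularization $\varepsilon$ grows almost linearly with $n$. We propose Sampled Field Iteration (SFI), which samples from the bridge and computes its value in polynomial time under explicit conditions that do not involve $n$. The interactions may be dense and of any order. On bounded-degree graphs, $N$ samples determine the entropic map to uniform error $O(\sqrt{\log n/N})$. We also show that the problem has a computational phase transition at a dimension-free value of $\varepsilon$, which for uniform marginals we locate within a factor $8/\pi$. The analysis rests on a class of potentials that is closed under the entropy-regularized Bellman operator.

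## 1 Introduction

Entropic optimal transport is a standard way to match two distributions (Cuturi, 2013). Its solution, the Schrödinger bridge, underlies a family of generative models (De Bortoli et al., 2021), including models for graphs and categorical data (Kim et al., 2025; Ksenofontov and Korotin, 2025). In these applications a data point is a long string of discrete variables. We consider strings in $\{\pm1\}^n$ whose laws are graphical models.

Dimension causes two difficulties. First, the bridge is described by two potentials with $2^n$ entries each, and Sinkhorn's algorithm updates all of them. Second, the known bounds for estimating the bridge from samples are exponential in $n$ or in $\|c\|_\infty/\varepsilon$, where $c$ is the cost. For the Hamming cost they are polynomial only when $\varepsilon\gtrsim n/\log n$.

Practical methods therefore restrict or localize the potentials. Gottwald and Reich (2024), who describe high-dimensional bridges as an open challenge, replace one bridge by $n$ low-dimensional ones. However, the potentials do not inherit the conditional independences of the marginals. A single Sinkhorn step can create interactions of every order. This raises a first question:

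> *Do the potentials of a bridge between graphical models have a short description?*

A short description need not be computable. Beigi et al. (2025) ask for transport maps of small or optimal cost that run in time polynomial in $n$. Their algorithm handles a product source and attains the Knothe–Rosenblatt cost. To our knowledge, no polynomial-time algorithm is known for bridges between interacting discrete models when $\varepsilon$ is independent of $n$. This leads to a second question:

> *For which $\varepsilon$ can the bridge be computed, sampled and learned in polynomial time?*

### 1.1 Contributions

We answer the first question under an explicit condition on interaction strength, and we determine the scale of $\varepsilon$ in the second.

- **Sparse and local bridges.** Each coordinate of the entropic map has bounded Fourier $\ell_1$ norm. It is close to a sparse polynomial, and exponentially close to a function of a graph neighborhood (Theorem 1).
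- **Sampled Field Iteration.** SFI samples the bridge to total variation error $\xi$, and computes its value to additive error $\xi$, in time polynomial in $n$ and $1/\xi$ (Theorem 2). For Ising marginals with separated biases and weak enough interactions, this holds uniformly over all $\varepsilon>0$.
- **Finite-sample analysis.** On bounded-degree graphs, the entropic map can be learned at the optimal rate $\sqrt{\log n/N}$, uniformly over inputs and coordinates (Corollary 3).
- **A phase transition.** For the Hamming cost and marginals made of independent blocks of size $k$, the problem is tractable when $\varepsilon>16k$. For a fixed $k$, it is NP-hard to approximate below a constant $\varepsilon_0$. For uniform marginals and general costs, our two thresholds differ by a factor $8/\pi$ (Theorem 4).

Our starting point is the closure argument of Zhang et al. (2022) for networked reinforcement learning. They show that a class of policies with decaying interactions is preserved by the entropy-regularized Bellman operator, and they analyze their algorithm as an inexact version of the exact iteration. A Sinkhorn step is also such a Bellman backup, so we follow the same plan.

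Two changes are needed. There is no discount factor here, so we obtain convergence from the closure property itself, by extending it to complex potentials. Also, their class bounds pairwise influences, which justifies truncation to a neighborhood but can leave a table of superpolynomial size. Our class bounds interactions of all orders, and its members can be compressed by sampling monomials.

### 1.2 Related Literature

Genevay et al. (2019), Mena and Niles-Weed (2019) and Rigollet and Stromme (2025) prove parametric rates for empirical entropic transport, with the exponential constants mentioned above. Sinkhorn's algorithm converges linearly (Franklin and Lorenz, 1989). Sharper rates are known under convexity assumptions (Chizat et al., 2024; Chiarini et al., 2024), but these results count iterations and do not make an iteration efficient. In Euclidean space, Chewi and Pooladian (2023) propagate Hessian bounds through the Schrödinger equations, and Gottwald et al. (2025) prove locality of diffusion scores for log-concave graphical models.

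On the computational side, Taşkesen et al. (2023) show that exact transport with a product marginal is #P-hard. Our hardness result for the Hamming cost holds even for additive error linear in $n$. Altschuler and Boix-Adserà (2023) solve structured multimarginal problems in polynomial time. They constrain single-coordinate marginals, whereas a bridge constrains two entire joint laws.

Several of our tools are classical. We use the correlation identity of Callen (1963). Its use in a Fourier $\ell_1$ algebra, and the constant $\pi/4$, go back to Holley and Stroock (1976). A single backup is a Kadanoff transformation, whose high-temperature analyticity was studied by Israel (1981). Convergence of holomorphic self-maps is the principle of Earle and Hamilton (1970), and sampling monomials is due to Maurey and to Bruck and Smolensky (1992). What is new here is the closure for the Schrödinger system, the resulting algorithm and learning bound, and the hardness of the Hamming problem.

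## 2 Model & Preliminaries

We define the bridge, write its potentials as a fixed point, and then introduce the norm that measures interaction strength.

### 2.1 Schrödinger Bridges

For distributions $\mu,\nu$ on $\{\pm1\}^n$, a cost $c$ and $\varepsilon>0$, let
$$\mathrm{OT}_\varepsilon=\min_{\pi}\ \mathbb E_\pi c(X,Y)+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. The minimizer is the *bridge*. It is the unique coupling whose density with respect to $\mu\otimes\nu$ is $e^{-c/\varepsilon}$ times a function of $x$ times a function of $y$ (Csiszár, 1975). The *entropic map* has coordinates $T_j(x)=\mathbb E_\pi[Y_j\mid X=x]$.

An instance is given in the form
$$\mu\propto\mu_0e^{U},\qquad \nu\propto\nu_0e^{W},\qquad -c(x,y)/\varepsilon=\sum_i\gamma_ix_iy_i+K(x,y).$$
Here $\mu_0,\nu_0$ are simple reference laws, and $U,W,K$ are polynomials listed by their monomials. Let $R$ be the bridge of the instance with $U=W=K=0$. If $\gamma=0$, then $R=\mu_0\otimes\nu_0$. We count real arithmetic, elementary functions and uniform random numbers at unit cost.

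### 2.2 Potentials and the Bellman Operator

Define
$$Z_g(x)=\sum_yR(y\mid x)\,e^{K(x,y)+g(y)},$$
and define $Z'_f(y)$ by exchanging $x$ and $y$. The law $\pi\propto Re^{K+f+g}$ has marginals $\mu$ and $\nu$, and hence is the bridge, whenever
$$f=U-\log Z_g,\qquad g=W-\log Z'_f \tag{1}$$
up to additive constants. Each equation is an entropy-regularized Bellman backup with state $x$ and action $y$, because
$$\log Z_g(x)=\max_{p}\ \mathbb E_{y\sim p}[K(x,y)+g(y)]-\mathrm{KL}(p\,\|\,R(\cdot\mid x)).$$
The maximizing policy is $p_x(y)\propto R(y\mid x)e^{K(x,y)+g(y)}$. At a solution of (1), it equals $\pi(\cdot\mid x)$.

### 2.3 Decay Properties

Every function on the cube is a multilinear polynomial $F=\sum_S\hat F(S)\chi_S$, where $\chi_S$ is the product of the variables in $S$. We write $y_A=\prod_{j\in A}y_j$. For a weight $\lambda\ge1$, put
$$\|F\|=\sum_S\lambda^{|S|}|\hat F(S)|.$$
Then $\|F\|_\infty\le\|F\|$ and $\|FG\|\le\|F\|\|G\|$. Substituting a number in $[-1,1]$ for a variable does not increase the norm.

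**Definition 1 (Fields and width).** The *field* of $F$ at $x_i$ is $\partial_iF=\frac12(F|_{x_i=1}-F|_{x_i=-1})$. The *width* $\mathrm{wd}(F)$ is the largest norm of a field of $F$, over all its variables.

For an Ising potential and $\lambda=1$, this is the usual $\ell_1$ width. Set $\delta=\max\{\mathrm{wd}(U),\mathrm{wd}(W)\}$ and $\beta=\mathrm{wd}(K)$.

**Assumption 1.** For some $\sigma\in(0,1)$, we have $\delta+2\beta\le(1-\sigma)D$ in one of the following regimes.

| Regime | Reference laws $\mu_0,\nu_0$ | $\gamma$ | $\lambda$ | $D$ |
|---|---|---|---|---|
| H (high temperature) | uniform | $0$ | $1$ | $\pi/4$ |
| B (blocks) | products of arbitrary laws on blocks of at most $k$ variables | $0$ | $2$ | $1/(8k)$ |
| S (separable) | product laws with full support | any | $2$ | $(1-\theta)^2/9$ |

In regime B, the partitions for $x$ and $y$ may differ. In regimes H and S, the blocks are single variables and $k=1$.

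In regime S, $R$ is a product over sites. Write
$$m_j=\mathbb E_R[y_j\mid x_j]=\bar m_j+\theta_jx_j.$$
The number $\theta<1$ is an upper bound on all $|\theta_j|$, and on the same slopes with $x$ and $y$ exchanged. In regime H, $m_j=\theta_j=0$.

Unless stated otherwise, constants and degrees of polynomials depend only on $\sigma,k,\theta$.

The nodes of the *interaction graph* are the sites $\{x_i,y_i\}$ in regimes H and S, and the blocks in regime B. Two nodes are adjacent if some monomial of $U$, $W$ or $K$ meets both. This graph may be complete.

## 3 Algorithm Design

We first show that the bridge has a short description, and then give an algorithm that finds one.

### 3.1 Gap between Local Maps and the Entropic Map

**Theorem 1.** Under Assumption 1, the following hold.

(a) The system (1) has a solution with $\mathrm{wd}(f),\mathrm{wd}(g)\le1$, and $\|T_j\|\le2$ for every $j$.

(b) For every $\xi\in(0,1)$, each $T_j$ and each field of $f$ and $g$ is uniformly within $\xi$ of a polynomial with $O(n/\xi^2)$ monomials.

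(c) For every $r$, there is a function $T_j^r$ of the variables within $r$ hops of $y_j$ such that
$$\|T_j-T_j^r\|_\infty\le\frac4\sigma(1+\sigma/2)^{-r}.$$

Part (c) justifies localization, but it does not give an efficient algorithm. A neighborhood of radius $\log(1/\xi)$ can contain polynomially many variables, so a table over it can be exponentially large. We use the representation in part (b) instead.

### 3.2 Algorithm Design: Sampled Field Iteration

SFI stores polynomials $u_i(x)$ and $v_j(y)$ that approximate $\partial_if$ and $\partial_jg$. They need not be the fields of any potential. We describe how $u$ is updated from $v$; the other update is symmetric.

Fix the constants
$$z_0=1+\sigma/2,\qquad\bar\delta=z_0\delta+\sigma D/8,\qquad\bar\beta=z_0\beta,\qquad a=b-\bar\beta,$$
where $b=(1-\sigma/4)\pi/4$ in regime H, $b=1/(8k)$ in regime B, and $b=(1-\theta)/6$ in regime S.

**Local updates.** To *freeze* $x_i$ at $t\in[-1,1]$ means to substitute $t$ for $x_i$ in $K$, its fields and $m_i$, before any other operation. Put $h_j=\partial_{y_j}K+v_j$. In regimes H and S, define
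$$w_j=\tanh h_j,\qquad\tau_{\{j\}}=\frac{m_j+w_j}{1+m_jw_j},\qquad G_i=\partial_{x_i}K+\frac{\theta_iw_i}{1+m_iw_i}. \tag{2}$$
The function $G_i$ is used only with $x_i$ frozen. The *local update* of $y_j$ resamples it with mean $\tau_{\{j\}}$.

In regime B, let $B$ be a block with law $\nu_B$, and let $s\in\{\pm1\}^B$. Let $h_j^s$ be $h_j$ with $y_l=s_l$ substituted for the $l\in B$ before $j$, and $y_l=1$ for the other $l\in B$. For nonempty $A\subseteq B$, define
$$H(s)=\sum_{j\in B}(s_j-1)h_j^s,\qquad\tau_A=\frac{\sum_s\nu_B(s)\,s_A\,e^{H(s)}}{\sum_s\nu_B(s)\,e^{H(s)}},\qquad G_i=\partial_{x_i}K. \tag{3}$$
The local update of $B$ chooses $s$ with probability proportional to $\nu_B(s)e^{H(s)}$.

**Lemma 1.** There are constants $\rho<1$ and $\Gamma\ge0$, with $b-\Gamma\ge(1-\sigma/4)D$, such that the following hold whenever $\mathrm{wd}(K)\le\bar\beta$ and $\max_j\|v_j\|\le a$. At most one variable is frozen.

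(a) $\|\tau_A\|\le\rho\lambda$ and $\|G_i\|\le\bar\beta+\Gamma$. This holds also for complex $K$ and $v$, and the power series defining (2) and (3) converge uniformly.

(b) If $K$ is real and $v=\nabla g$ is the tuple of fields of a real $g$, then a local update resamples its block from the conditional law under $p_x$. Moreover,
$$\partial_i\log Z_g(x)=\frac12\int_{-1}^1\mathbb E_{p_x}[G_i]\,dt,$$
with $x_i$ frozen at $t$ inside the integral.

(c) For real $K$ and $v$, changing every $v_j$ by at most $e$ in sup norm changes $G_i$ by at most $2ke$. It also changes the mean of any $[-1,1]$-valued function under a local update by at most $2ke$.

Since $\bar\delta+2\bar\beta\le(1-3\sigma/8)D$, the lemma gives
$$\bar\delta+\bar\beta+\Gamma\le a-\sigma D/8,\qquad 0<a\le1. \tag{4}$$

**Sampling monomials.** A *draw of $F$ with mass $M$* is a random multiple of one monomial that has expectation $F$ and norm at most $M$. Draws are built by three rules.

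1. For an explicit real $F$, choose $S$ with probability $\lambda^{|S|}|\hat F(S)|/\|F\|$, and output $\mathrm{sign}(\hat F(S))\|F\|\lambda^{-|S|}\chi_S$. The mass is $\|F\|$.
2. For a product, multiply independent draws. The masses multiply.
3. For $\sum_l\alpha_lF_l$ with masses $M_l$, put $M=\sum_l|\alpha_l|M_l$. Choose $l$ with probability $|\alpha_l|M_l/M$, and multiply a draw of $F_l$ by $\mathrm{sign}(\alpha_l)M/M_l$. The mass is $M$.

The proof of Lemma 1(a) uses only the triangle inequality and submultiplicativity, applied to power series. These rules therefore give draws of $\tau_A$ and $G_i$ with masses $\rho\lambda$ and $\bar\beta+\Gamma$. The series converge geometrically, so each draw takes expected time polynomial in the size of the stored polynomials.

> **Algorithm 1: Sampled Field Iteration**, with parameters $I,L,P$.
>
> Set all $u_i$ and $v_j$ to zero. Repeat the following $I$ times.
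>
> 1. For each $i$, generate $P$ independent terms:
>    - Choose $t$ uniformly in $[-1,1]$, freeze $x_i=t$, and take a draw of $G_i$.
>    - Do the following at most $L$ times. If the $y$-part of the term is $y_A$ with $A\ne\emptyset$, let $B$ be the first block meeting $A$, and replace $y_{A\cap B}$ by a fresh draw of $\tau_{A\cap B}$.
>    - If a $y$-variable remains, replace the term by zero.
> 2. Let $u_i^{\rm new}$ be $\partial_iU$ minus the average of these $P$ terms.
> 3. Compute $v^{\rm new}$ from $u$ symmetrically, and set $(u,v)\leftarrow(u^{\rm new},v^{\rm new})$.

Each stored polynomial has at most $P$ monomials beyond those of the input. Its size therefore does not grow with the number of rounds.

## 4 Convergence Analysis

We state the guarantee for SFI, apply it to learning from samples, and then show that a restriction like Assumption 1 is necessary.

### 4.1 Convergence of Sampled Field Iteration

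**Theorem 2.** Suppose Assumption 1 holds, and let $\xi,p\in(0,1/2)$. Each task below can be done with success probability $1-p$, in expected time polynomial in $n$, the input size, $1/\xi$ and $\log(1/p)$.

(a) Output polynomials that are uniformly within $\xi$ of all the fields of $f$ and $g$.

(b) Build a sampler that, given any $x$, outputs $Y$ with law within total variation distance $\xi$ of $\pi(\cdot\mid x)$.

(c) Estimate $\mathrm{OT}_\varepsilon$ within additive error $\xi$. Here the time is also polynomial in $\|c\|_\infty$.

The errors in (b) and (c) are for the whole string and the total cost. They are not divided by $n$.

### 4.2 Learning the Bridge from Samples

Now suppose that the cost is known, but the marginals are seen only through $N$ independent samples each.

**Corollary 3.** Suppose Assumption 1 holds. Let $\mu$ and $\nu$ be Markov random fields on known graphs of maximum degree $\Delta$, with all single-site conditional probabilities at least $p_0$. There is a constant $C$, depending also on $\Delta$ and $p_0$, with the following property. If $N\ge C\log(2n/p)$, one can fit marginals in polynomial time whose entropic map $\hat T$ satisfies
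$$\max_j\|\hat T_j-T_j\|_\infty\le C\sqrt{\frac{\log(2n/p)}N}$$
with probability $1-p$. On this event, the fitted instance satisfies Assumption 1 with slack $\sigma/2$ and the same reference laws, so Theorem 2 applies to it once these laws are given.

The rate is optimal. When $c=0$ and $\nu$ is a product law, the problem is to estimate $n$ independent means in maximum norm.

### 4.3 Hardness Beyond the Threshold

**Theorem 4.**

(a) Fix $\beta>1$. Consider uniform marginals and costs with $\gamma=0$ and $\mathrm{wd}(K)\le\beta$, where $\lambda=1$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm has the guarantee of Theorem 2(c) on this class.

(b) There are absolute constants $k_0,\varepsilon_0,c_0>0$ with the following property. Consider the Hamming cost, and marginals that are products over blocks of size at most $k_0$. For every $0\le\varepsilon\le\varepsilon_0$, it is NP-hard to approximate $\mathrm{OT}_\varepsilon$ within $c_0n$.

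For uniform marginals, Theorem 2 applies when $\beta<\pi/8$, so the critical width lies in $[\pi/8,1]$. In part (b), each marginal is trivial to sample and to integrate. The hardness comes from the transport problem alone.

## 5 Convergence Proof for Sampled Field Iteration

We prove the closure property for an exact iteration, and derive Theorems 1 and 2 from it. The remaining proofs are in the appendices.

### 5.1 Key Idea: Closure of the Decay Class under the Bellman Operator

Define a linear *elimination operator* $\mathcal E$ on monomials. It fixes monomials that contain no $y$-variable. Otherwise, it replaces $y_A$ by $y_{A\setminus B}\tau_{A\cap B}$, where $B$ is the first block meeting $A$. Write $F=F^0+F^1$, where $F^0$ collects the monomials with no $y$-variable.

**Lemma 2.** Under the hypotheses of Lemma 1, $\mathcal E^LF$ converges, uniformly in $K$ and $v$, to a function $\mathcal E^\infty F$ of $x$ alone. Moreover,
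$$\|\mathcal E^\infty F\|\le\|F\|,\qquad\|(\mathcal E^LF)^1\|\le\rho^L\|F\|,\qquad\|\mathcal E^\infty F-(\mathcal E^LF)^0\|\le\rho^L\|F\|.$$
If $K$ and $v=\nabla g$ are real, then $\mathcal E^\infty F=\mathbb E_{p_x}F$.

*Proof.* A replacement removes a factor of norm at least $\lambda$ and inserts one of norm at most $\rho\lambda$. Hence $\mathcal EF=F^0+\mathcal EF^1$ with $\|\mathcal EF^1\|\le\rho\|F^1\|$. This gives the first two bounds and
$$\|\mathcal E^{L+1}F-\mathcal E^LF\|\le2\rho^L\|F\|.$$
The third bound is the first one applied to $(\mathcal E^LF)^1$. In the real case, Lemma 1(b) gives $\mathbb E_{p_x}\mathcal EF=\mathbb E_{p_x}F$, and we pass to the limit. ∎

Let $\phi=(u,v)$, with $\|\phi\|$ the largest norm of a component. Define the operator $\mathcal B$ by
$$\mathcal B(\phi)_{u_i}=\partial_iU-\frac12\int_{-1}^1\mathcal E^\infty G_i\,dt, \tag{5}$$
with $x_i$ frozen at $t$, and symmetrically for the $v$-components. The prototype algorithm is
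$$\phi^0=0,\qquad\phi^{\ell+1}=\mathcal B(\phi^\ell).$$

**Theorem 5 (Closure).** Let $q=1-\sigma D/8$. Let $U,W,K$ be complex polynomials with $\mathrm{wd}(U),\mathrm{wd}(W)\le\bar\delta$ and $\mathrm{wd}(K)\le\bar\beta$.

(a) If $\|\phi\|\le a$, then $\|\mathcal B(\phi)\|\le qa$.

(b) The iterates converge to a fixed point $\phi^*$, and $\|\phi^\ell-\phi^*\|\le2q^{\ell+1}/(1-q)$. The limit depends holomorphically on $U,W,K$.

(c) If $U,W,K$ are real, then every $\phi^\ell$ has the form $(\nabla f^\ell,\nabla g^\ell)$ with real potentials. Also $\phi^*=(\nabla f,\nabla g)$ for a solution of (1).

*Proof.* (a) By Lemmas 1 and 2 and by (4),
$$\|\mathcal B(\phi)\|\le\bar\delta+\bar\beta+\Gamma\le a-\sigma D/8\le qa.$$

(b) The operator $\mathcal B$ is a uniform limit of polynomial maps of $(U,W,K,\phi)$, so it is holomorphic. For complex $|z|\le1/q$, define
$$\phi^0(z)=0,\qquad\phi^{\ell+1}(z)=z\,\mathcal B(\phi^\ell(z)).$$
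By (a), these functions are holomorphic and have norm at most $a$. Since $\mathcal B$ is Lipschitz near $0$, induction shows that $\phi^{\ell+1}(z)-\phi^\ell(z)$ vanishes to order $\ell+1$ at $z=0$. The Schwarz lemma, applied to linear functionals of this difference, gives
$$\|\phi^{\ell+1}(1)-\phi^\ell(1)\|\le2aq^{\ell+1}.$$
Summing proves the bound. The convergence is uniform in $U,W,K$, so the limit is holomorphic.

(c) By Lemmas 1(b) and 2, $\mathcal B$ maps $(\nabla f,\nabla g)$ to
$$\big(\nabla(U-\log Z_g),\ \nabla(W-\log Z'_f)\big).$$
Tuples of this kind form a closed real subspace that contains $0$. A fixed point in this subspace solves (1) up to constants. ∎

The prototype consists of two interleaved runs of Sinkhorn's algorithm. Theorem 5 thus also shows that Sinkhorn's algorithm converges at a rate independent of $n$.

### 5.2 Proof of Theorem 1: Sparsity and Locality

Theorem 5 gives the bounds on the widths. At the fixed point, Lemma 2 with nothing frozen gives $T_j=\mathcal E^\infty y_j$. Hence $\|T_j\|\le\lambda\le2$, which proves (a).

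For (b), average $O(n/\xi^2)$ independent draws from rule 1. Apply Hoeffding's inequality and a union bound over the $2^n$ inputs.

For (c), replace $(U,W,K)$ by $(zU,zW,zK)$, where $|z|\le z_0$. Theorem 5 applies throughout this disc. For a node $o$, let $\mathcal L_o$ be the set of holomorphic functions $F(z)=\sum_lz^lF_l$ in which $F_l$ involves only variables within $l$ hops of $o$. This set is an algebra. It is closed under substitution, integration in $t$ and uniform limits. It contains the fields of $zU,zW,zK$ at the variables of $o$, and the corresponding $m_j$.

Suppose that each $v_j$ lies in the algebra of its own node. By (2) and (3), so do each $\tau_A$ and each $G_i$. Then $\mathcal E$ preserves every $\mathcal L_o$. Indeed, a variable eliminated from $F_l$ lies within $l$ hops of $o$, and the coefficient of $z^{l'}$ in its replacement reaches at most $l'$ hops further.

By (5) and induction, every component of every iterate lies in the algebra of its node. The same is then true of $\phi^*$ and of $T_j(z)=\mathcal E^\infty y_j$.

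Since $\|T_j(z)\|\le2$, Cauchy's estimate bounds its $l$-th coefficient by $2z_0^{-l}$. Let $T_j^r$ be the sum of the coefficients of order at most $r$. The error is at most
$$\frac{2z_0^{-r}}{z_0-1}=\frac4\sigma z_0^{-r}.\qquad∎$$

### 5.3 Proof of Theorem 2: Analysis of the Inexact Iteration

SFI stays in the decay class, but it approximates the prototype only in sup norm. The next lemma controls errors in that norm. We write $\|\phi\|_\infty$ for the largest sup norm of a component.

**Lemma 3.** Let $\phi$ and $\phi^\circ=(\nabla f^\circ,\nabla g^\circ)$ be real, with norms at most $a$. Then
$$\|\mathcal B(\phi)-\mathcal B(\phi^\circ)\|_\infty\le C_1\|\phi-\phi^\circ\|_\infty,\qquad C_1=2k+\frac{2k}{1-\rho}.$$

*Proof.* Put $e=\|\phi-\phi^\circ\|_\infty$. Fix $i$, $t$ and the other coordinates of $x$. Let $\mathbb E^\circ$ denote expectation under the policy of $g^\circ$. Let $\mathcal E$ and $G_i$ be built from $v$, and let $G_i^\circ$ be built from $\nabla g^\circ$.

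Elimination with $\nabla g^\circ$ preserves $\mathbb E^\circ$. Applying Lemma 1(c) to each monomial therefore gives
$$|\mathbb E^\circ\mathcal EF-\mathbb E^\circ F|\le2ke\,\|F^1\|.$$
Sum this over $F=\mathcal E^LG_i$ for $L\ge0$. Lemma 2 and $\|G_i\|\le1$ give
$$|\mathcal E^\infty G_i-\mathbb E^\circ G_i|\le\frac{2ke}{1-\rho}.$$
Also $|\mathbb E^\circ G_i-\mathbb E^\circ G_i^\circ|\le2ke$. Integrating over $t$ completes the proof. ∎

**Part (a).** Let $\hat\phi^\ell$ be the iterates of SFI. A replacement step never increases the norm of a term, so every term has norm at most $\bar\beta+\Gamma$. By (4), $\|\hat\phi^\ell\|\le a$ on every run.

Given the past, a term has expectation
$$\frac12\int_{-1}^1(\mathcal E^LG_i)^0\,dt.$$
This is within $\rho^L$ of the integral in (5). Each term takes values in $[-1,1]$. Choose
$$P=\left\lceil2\eta^{-2}\log(4nI\,2^n/p)\right\rceil.$$
By Hoeffding's inequality and a union bound, with probability $1-p$ every average is uniformly within $\eta$ of its expectation. On this event, Lemma 3 shows that $e_\ell=\|\hat\phi^\ell-\phi^\ell\|_\infty$ satisfies
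$$e_{\ell+1}\le C_1e_\ell+\rho^L+\eta,\qquad e_0=0.$$
Together with Theorem 5(b), this yields
$$\|\hat\phi^I-\phi^*\|_\infty\le C_1^I(\rho^L+\eta)+\frac{2q^{I+1}}{1-q}.$$
Choose $I=O(\log(1/\xi))$ so that the last term is at most $\xi/2$. Then $C_1^I$ is polynomial in $1/\xi$. Take $\eta=\xi C_1^{-I}/4$, and take $L=O(\log(1/\xi))$ with $\rho^L\le\eta$. All parameters are polynomial, which proves (a).

**Part (b).** Fix $x$. Let $\mathsf P$ be the Markov kernel that performs the local update of a uniformly random block, using the exact fields $\nabla g$. It preserves $\pi(\cdot\mid x)$.

If $A\ne\emptyset$, at least one block meets $A$. Lemma 1(a) then gives
$$\|\mathsf Py_A\|\le\Big(1-\frac{1-\rho}n\Big)\|y_A\|.$$
So $\mathsf P$ contracts the norm of the nonconstant part of any function by the same factor. An indicator function has norm at most $(1+\lambda)^n\le3^n$. After $J$ steps from any start, the total variation error is therefore at most
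$$2\cdot3^n e^{-(1-\rho)J/n}.$$
Choose $J=O(n^2+n\log(1/\xi))$ to make this at most $\xi/2$. Run the chain with the fields from part (a), computed to accuracy $\xi/(2kJ)$. By Lemma 1(c), each step adds at most $\xi/(2J)$ in total variation. This proves (b).

The same argument samples $\mu$: exchange $x$ and $y$, set $K=\gamma=0$, and use the fields of $U$. We can therefore also sample $\pi$.

**Part (c).** For $t\in[0,1]$, let $\Phi(t)$ and $\pi_t$ be the value and the bridge for the cost $tc$. The function $\Phi$ is concave, and $\Phi(0)=0$. Uniqueness of the minimizer gives $\Phi'(t)=\mathbb E_{\pi_t}c$.

Assumption 1 holds for every $t$, with the same constants. The width of $K$ only decreases. In regime S, each $|\theta_j|$ also decreases, because the covariance of a $2\times2$ table with fixed marginals is monotone in its log odds ratio.

Since $\Phi'$ is monotone, a Riemann sum with $O(1+\|c\|_\infty/\xi)$ points approximates $\Phi(1)$ within $\xi/2$. Estimate each summand within $\xi/2$, using part (b) and Hoeffding's inequality. ∎

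## 6 Examples

We evaluate Assumption 1 for the Hamming cost $c=\frac n2-\frac12\sum_ix_iy_i$. The constant term does not affect the bridge.

**Block marginals.** Let $\mu$ and $\nu$ be products of arbitrary laws on blocks of size at most $k$. In regime B, take $K=\sum_ix_iy_i/(2\varepsilon)$. Then $\delta=0$ and $\beta=1/\varepsilon$, so Theorem 2 applies for every fixed $\varepsilon>16k$. With $k=k_0$, Theorem 4(b) shows that the same class is hard for $\varepsilon\le\varepsilon_0$.

**Ising marginals at any temperature.** Let $U=\sum_{i<j}J_{ij}x_ix_j$ and $W=\sum_{i<j}J'_{ij}y_iy_j$. Let the product references have biases $p_i=\mu_0(x_i=1)$ and $p_i'=\nu_0(y_i=1)$. Use regime S with $K=0$ and $\gamma_i=1/(2\varepsilon)$.

For some $h$ we have $m_i(\pm1)=\tanh(h\pm\gamma_i)$, so $0\le\theta_i\le\tanh\gamma_i$. If $p_i\le p_i'$, the two indicator variables at site $i$ have covariance at most $p_i(1-p_i')$. The two slopes are then at most $(1-p_i')/(1-p_i)$ and $p_i/p_i'$. Both are at most $1-|p_i-p_i'|$, and the case $p_i>p_i'$ is symmetric.

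Assumption 1 therefore holds if all absolute row sums of $J$ and $J'$ are at most $(1-\sigma)s^2/18$, where
$$s=\min_i\ \max\Big\{1-\tanh\frac1{2\varepsilon},\ |p_i-p_i'|\Big\}.$$
If the biases are separated, the permitted interaction strength and the running time are both uniform over $\varepsilon>0$.

## 7 Conclusion and Future Work

We showed that bridges between discrete graphical models can be represented, computed and learned efficiently at a regularization independent of the dimension. We also showed that the problem becomes hard below a constant regularization. The positive results follow from one closure property of the regularized Bellman operator.

Our thresholds are not exact. The gap is a factor $8/\pi$ for uniform marginals and a much larger constant for block marginals. The degree of the running time grows as the slack $\sigma$ shrinks, and we have not tested SFI numerically. It remains open whether weakly interacting marginals with equal biases are tractable uniformly as $\varepsilon\to0$. It would also be useful to extend regime B to all models with strong spatial mixing.

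## Appendix A. Proof of Lemma 1

**Part (a).** In every regime, $\|h_j\|\le\bar\beta+a=b$. The Taylor coefficients of $\tan$ are the absolute values of those of $\tanh$. So in regimes H and S,
$$\|w_j\|\le\omega:=\tan b.$$

*Regime H.* Here $\tau_{\{j\}}=w_j$ and $G_i=\partial_{x_i}K$. Take $\rho=\omega<1$ and $\Gamma=0$.

*Regime B.* Each $H(s)$ has norm at most $2kb=1/4$. The numerator of $\tau_A$ has norm at most $e^{1/4}$. Its denominator is $1$ plus a function of norm at most $e^{1/4}-1$. The geometric series gives
$$\|\tau_A\|\le\frac{e^{1/4}}{2-e^{1/4}}<1.8.$$
Take $\rho=0.9$ and $\Gamma=0$.

*Regime S.* Put $s=1-\theta$, so that $b=s/6$. Convexity of $\tan$ gives $\omega\le s\tan(1/6)\le0.17s$. Since $|\bar m_j|+|\theta_j|\le1$ and $\lambda=2$, we have $\|m_j\|\le1+\theta=2-s$. Therefore
$$\|\tau_{\{j\}}\|\le\frac{2-s+\omega}{1-2\omega}\le2\cdot\frac{2-0.83s}{2-0.68s}=:2\rho,\qquad\rho<1.$$

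When $x_i$ is frozen, $m_i$ is a number in $[-1,1]$. Hence $\|G_i\|\le\bar\beta+\Gamma$ with $\Gamma=\theta\omega/(1-\omega)$. Using $\cot b\ge1/b-b/2$ and $b\le1/6$,
$$\frac\omega{1-\omega}\le\frac b{1-b-b^2/2}\le b(1+2b).$$
It follows that
$$\Gamma\le b(1-s)(1+s/3)\le b-s^2/9,$$
so $b-\Gamma\ge D$.

In all three regimes, the series are used strictly inside their radii of convergence.

**Part (b).** In regimes H and S,
$$R(y\mid x)=\prod_j\frac{1+m_jy_j}2.$$
This formula also defines $p_x$ and $Z_g$ when $x_i$ is frozen. Given the other variables, $y_j$ has weights $(1+m_jy_j)e^{h_jy_j}$, so its mean is $\tau_{\{j\}}$.

In regime B, the sum $H(s)$ telescopes. It equals the change in $K+g$ when the block moves from all ones to $s$. So (3) describes the conditional law of the block.

For the integral formula, differentiate $\log Z_g$ in the frozen value $t$. In regimes H and B, the derivative is $\mathbb E_{p_x}\partial_{x_i}K$. In regime S, there is the additional term
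$$\theta_i\,\mathbb E_{p_x}\frac{y_i}{1+m_iy_i}=\theta_i\,\mathbb E_{p_x}\frac{w_i}{1+m_iw_i},$$
where we conditioned on the other $y$-variables. In each case the derivative is $\mathbb E_{p_x}G_i$. Integrate over $[-1,1]$ and divide by two.

**Part (c).** The log weights of a local update change by at most $2ke$. Interpolate linearly between the two sets of log weights. The derivative of the mean of a $[-1,1]$-valued function is its covariance with this change, which is at most $2ke$ in absolute value.

The function $G_i$ depends on $v$ only in regime S. There it changes by at most $e/(1-\omega)^2\le2e$. ∎

## Appendix B. Proof of Corollary 3

We first prove stability. Let $\hat U,\hat W$ be real, with
$$\mathrm{wd}(\hat U-U),\ \mathrm{wd}(\hat W-W)\le\eta,\qquad0<\eta\le\sigma D/8.$$
Consider the instance with potentials $U+z(\hat U-U)$ and $W+z(\hat W-W)$. Theorem 5 applies for $|z|\le\sigma D/(8\eta)$. On this disc, $T_j(z)=\mathcal E^\infty y_j$ is holomorphic and has norm at most $2$. The Schwarz lemma for $T_j(z)-T_j(0)$ gives
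$$\|\hat T_j-T_j\|\le\frac{32\,\eta}{\sigma D}. \tag{6}$$

We now fit the marginals. Let $V=\log\mu$, and let $\mathcal N_i$ be the set of neighbors of $i$. By the Markov property, every nonconstant monomial of $V$ is supported on a clique, and
$$\partial_iV(x)=\frac12\log\frac{\mu(X_i=1,\ X_{\mathcal N_i}=x_{\mathcal N_i})}{\mu(X_i=-1,\ X_{\mathcal N_i}=x_{\mathcal N_i})}.$$
There are at most $2^{\Delta+1}n$ probabilities in these formulas, and each is at least $p_0^{\Delta+1}$. Replace them by empirical frequencies. By Hoeffding's inequality, with probability $1-p/2$ all the resulting fields have uniform error at most
$$\eta'=C'\sqrt{\log(2n/p)/N},$$
provided that $N\ge C\log(2n/p)$.

For each clique $S$, read the coefficient of $\chi_S$ from the estimated field at $\min S$. This defines a polynomial $\hat V$. Each nonconstant coefficient has error at most $\eta'$, so $\mathrm{wd}(\hat V-V)\le3^\Delta\eta'$.

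Let $\hat\mu\propto e^{\hat V}$, which corresponds to $\hat U=U+\hat V-V$. Fit $\nu$ in the same way. For $C$ large enough, $3^\Delta\eta'\le\sigma D/8$. The error bound then follows from (6), and the fitted instance has slack at least $\sigma/2$. ∎

## Appendix C. Proof of Theorem 4

**Part (a).** We use the following theorem of Sly and Sun (2014). Let $\Delta\ge3$ and $(\Delta-1)\tanh J>1$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no fully polynomial randomized approximation scheme for
$$Z=\sum_{s\in\{\pm1\}^n}\exp\Big(-J\sum_{\{i,j\}\in E}s_is_j\Big)$$
on $\Delta$-regular graphs with edge set $E$.

Since $\beta>1$, the condition holds with $J=\beta/\Delta$ for large enough $\Delta$. Set $\varepsilon=1$ and
$$K=-J\sum_{\{i,j\}\in E}x_iy_ix_jy_j,$$
which has width $\beta$. The law proportional to $e^K$ has uniform marginals, so it is the bridge. Its value is $\mathrm{OT}_1=n\log2-\log Z$. An additive approximation of $\mathrm{OT}_1$ would thus give a multiplicative approximation of $Z$.

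**Part (b).** Let $\alpha$ be the independence number of a cubic graph with $m$ vertices and edge set $E$. There is a constant $\zeta>0$ such that approximating $\alpha$ within $\zeta m$ is NP-hard (Alimonti and Kann, 2000; recall that $\alpha\ge m/4$). Fix an alphabet $\Sigma$ whose size $Q$ is a power of two with $Q\ge18/\zeta$.

*Construction.* Create one slot for each vertex $v$, and one for each incident pair $(v,e)$. There are $4m$ slots.

- The source uses independent uniform symbols $a_{v,e}\in\Sigma$. Slot $v$ holds the triple $(a_{v,e})_{e\ni v}$, and slot $(v,e)$ holds $a_{v,e}$.
- The target uses independent uniform symbols $b_{v,e}$ and $b_e$. Slot $v$ holds $(b_{v,e})_{e\ni v}$, and slot $(v,e)$ holds $b_e$.

Embed $\Sigma$ in $\Sigma^3$, and encode each slot with the binary Hadamard code of length $Q^3$. Distinct codewords are at distance exactly $Q^3/2$. The resulting strings have length $n=4mQ^3$, and both laws are products over blocks of size at most $k_0=4Q^3$.

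Let $\mathcal A$ be the largest expected number of agreeing slots under a coupling. Then
$$\mathrm{OT}_0=\frac{Q^3}2(4m-\mathcal A).$$
We claim that
$$\alpha+|E|\le\mathcal A\le\alpha+|E|+3|E|/Q. \tag{7}$$

*Lower bound.* Take a maximum independent set $S$. For $v\in S$, set $b_{v,e}=a_{v,e}$ for all $e\ni v$. For each edge $e$, choose an endpoint $v\notin S$ and set $b_e=a_{v,e}$. Draw all other target symbols independently. No source symbol is copied twice, so the target has the correct law. At least $\alpha+|E|$ slots agree.

*Upper bound.* Fix any coupling, and let $S$ be the random set of vertices whose slots agree. For $e=\{u,v\}$, the number of agreements among the slots $(u,e)$ and $(v,e)$ is at most
$$1-\mathbf 1\{u,v\in S\}+\mathbf 1\{a_{u,e}=a_{v,e}\}+\mathbf 1\{b_{u,e}=b_e\}+\mathbf 1\{b_{v,e}=b_e\}.$$
To see this, note that two agreements force $a_{u,e}=a_{v,e}$. If $u,v\in S$, an agreement at $(u,e)$ forces $b_{u,e}=b_e$, and likewise for $v$.

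Each of the last three indicators depends on one marginal only, and has mean $1/Q$. Also, $|S|$ minus the number of edges inside $S$ is at most $\alpha$, since deleting one endpoint of each such edge leaves an independent set. Summing over edges proves (7).

*Conclusion.* Every coupling has mutual information at most $n\log2$, so
$$0\le\mathrm{OT}_\varepsilon-\mathrm{OT}_0\le\varepsilon n\log2.$$
Since $|E|=3m/2$, an estimate of $\mathrm{OT}_\varepsilon$ within $c_0n$ determines $\alpha$ within
$$8(c_0+\varepsilon\log2)\,m+\zeta m/4.$$
This is less than $\zeta m$ when $c_0=\varepsilon_0=\zeta/32$ and $\varepsilon\le\varepsilon_0$. ∎
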